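\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}

\title{Adaptive linear quadratic control is optimal\\
whenever an optimal stable control exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

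\begin{document}
\maketitle

\begin{abstract}
We study the ergodic linear quadratic control of a fully observed discrete-time linear system with unknown matrices. The known weighting matrix of the cost is an arbitrary symmetric matrix. The noise is an unknown linear image of a martingale difference sequence with bounded conditional variances whose sample covariance tends to the identity. We construct one adaptive controller whose average cost converges almost surely to the infimum over all controls of bounded average power, provided only that this infimum is finite. The system need not be stabilizable, and the Riccati equation need not have a stabilizing solution. The average power of the closed loop converges to the least power of an optimal stable control, and to infinity if there is no such control. Hence the adaptive control is stable and optimal exactly when this can be achieved with known parameters. The design applies certainty equivalence to a slightly discounted model, with a vanishing penalty that is tuned by the size of the state. The results are asymptotic and give no convergence rate for the cost.
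\end{abstract}

\section{Introduction}

The ergodic linear quadratic (LQ) problem is a basic test of what can be achieved by feedback under uncertainty. With known system matrices, it is usually solved through the stabilizing solution of an algebraic Riccati equation (ARE). With unknown matrices, the controller has to learn the system while operating it, and one would like the resulting long-run cost to be the same.

This goal has been reached under successively weaker conditions. Chen and Guo \cite{CG} treated open-loop stable systems by means of a diminishing excitation. Guo \cite{Guo} and Duncan, Guo and Pasik-Duncan \cite{DGP} used self-convergent weighted least squares for controllable and observable systems, and Campi and Kumar \cite{CK} used a cost-biased estimator on a compact parameter set. Liu, Zhao, Tan and L\"u \cite{LZTL} required only stabilizability and detectability in continuous time. The work closest to ours is that of Liu and Zhao \cite{LZ}, who allow an indefinite state weight and assume that the input weight is positive definite and that the ARE has a stabilizing solution. Regret bounds are available for stabilizable systems \cite{FTM,LM}, recently also with singular input weights \cite{VZL} or partial observations \cite{ZL}; in these works, too, the ARE has a stabilizing solution. Unknown harmonic exosystems are considered in \cite{LiW} for the different objective of output regulation.

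Liu and Zhao ask whether an adaptive optimal control can be designed whenever the problem with known parameters has an optimal control. Their condition on the ARE does not settle this question, because it is not necessary for an optimal stable control to exist (Example~\ref{ex2}). The remaining systems have new difficulties. An arbitrarily small error in $A$ can change the optimal cost to $-\infty$, so the estimated problems may be ill-posed at all times. Optimal controls can have arbitrarily large power, and nearby systems can have a finite infimum that no stable control attains. There may also be undamped uncontrollable modes, and then the optimal cost depends on the initial state.

In this paper we answer the question affirmatively for stable controls, under the noise conditions of \cite{LZ}. The design has three steps. First, a least squares estimate with a growing ridge term identifies the system on the subspace that is persistently visited. Second, the estimate is slightly discounted and a penalty $\lambda(|x|^2+|u|^2)$ is added to the cost, which makes the estimated ARE solvable. Third, $\lambda$ is sent to zero at a speed determined by the observed state. This last step deals with the rare large values that the noise conditions permit, which a nearly marginal closed loop would amplify.

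Our contributions are the following.
\begin{enumerate}
\item A single controller attains the infimum of the cost over stable controls whenever that infimum is finite. No stabilizability, detectability, definiteness or Riccati condition is imposed.
\item The same controller is stable whenever some stable control is optimal, and it then has the least average power among such controls. It is not told whether the infimum is attained.
\item We show by an example that no controller has both properties if the noise may have a fading component outside the range of its limiting covariance.
\end{enumerate}
Several ingredients are classical: diminishing excitation and the way it propagates through the system \cite{CG}, the martingale estimate of Lai and Wei \cite{LW}, dense search over gains \cite{Mar}, the frequency condition for indefinite costs \cite{Wil}, the description of steady states by covariance matrices (see, e.g., \cite{Coh}), Tikhonov regularization and vanishing discounting. Identifying only the excited part of the system is an idea of \cite{LZTL,LZ}.

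Section~\ref{sec2} states the problem and introduces the estimator. Section~\ref{sec3} gives the controller and the main results, which are proved in Section~\ref{sec4}. Section~\ref{sec5} concludes.

\section{Problem Formulation}\label{sec2}

\subsection{LQ optimal control}

Consider the system
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t)+Dw(t+1),\qquad t\ge0,
\end{equation}
with observed state $x(t)\in\R^n$, input $u(t)\in\R^m$ and deterministic $x(0)$. The matrices $A,B,D$ are unknown. Throughout, $\{w(t)\in\R^p,\mathscr F_t\}$ is a martingale difference sequence with
\begin{equation}\label{noise}
\sup_{t\ge0}\mathbb E[|w(t+1)|^2\mid\mathscr F_t]<\infty,\qquad
\lim_{T\to\infty}\frac1T\sum_{t=1}^Tw(t)w\T(t)=I_p\quad a.s.
\end{equation}
We write $\theta=[A,B]$, $W=DD\T$ and $z(t)=[x\T(t),u\T(t)]\T$.

A \emph{control} is any $\mathscr F_t$-adapted sequence $u$; it may depend on the parameters. Its cost and its power are
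\[
J(u)=\limsup_{T\to\infty}\frac1T\sum_{t<T}z\T(t)Hz(t),\qquad
\cE(u)=\limsup_{T\to\infty}\frac1T\sum_{t<T}|z(t)|^2,
\]
where $H$ is a known symmetric matrix. The cost in \cite{LZ} is the case $H=\operatorname{diag}(Q,R)$ with $R>0$.

\begin{definition}
A control is \emph{stable} on the event $\{\cE(u)<\infty\}$. With $\inf\emptyset=+\infty$, the optimal cost and the least optimal power are
\begin{align*}
J^*&=\inf\{c\in\R:\ \mathbb P(\cE(u)<\infty,\ J(u)\le c)>0\text{ for some control }u\},\\
\cE^*&=\inf\{c\in\R:\ \mathbb P(\cE(u)\le c,\ J(u)=J^*)>0\text{ for some control }u\}.
\end{align*}
\end{definition}

Thus $\cE^*<\infty$ means that some control is stable and optimal with positive probability. Since $|J(u)|\le\|H\|\cE(u)$, this forces the following condition, which is our only assumption on the system.

\begin{assumption}\label{ass}
The number $J^*$ is finite.
\end{assumption}

For a model $\theta'=[A',B']$ and $\lambda\in\R$, we say that the ARE has the \emph{stabilizing solution} $(P,K)$ if $P=P\T$, the matrix $A'+B'K$ is stable, and for some $\Lambda>0$ and all $z=(x,u)$,
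\begin{equation}\label{are}
z\T(H+\lambda I)z+(\theta'z)\T P(\theta'z)-x\T Px=(u-Kx)\T\Lambda(u-Kx).
\end{equation}
For $H=\operatorname{diag}(Q,R)$ this is the usual ARE, with $\Lambda=R+\lambda I+B'^{\mathsf T}PB'$. Summing \eqref{are} shows that $u=Kx$ generates the unique minimizer of $\sum_t z\T(t)(H+\lambda I)z(t)$ among the square-summable noise-free trajectories from a given state $x$, and that the minimum is $x\T Px$. So the solution is unique, and we write $K=\cK(\theta',\lambda)$. By the implicit function theorem, $\cK$ is smooth and has an open domain. By the Tarski--Seidenberg theorem it is semialgebraic.

\begin{remark}\label{rem1}
If the ARE for $(\theta,0)$ has a stabilizing solution, then $J^*=\tr(D\T PD)$ and $\cE^*<\infty$, by \eqref{are} and Lemma~\ref{struct} below. This is the situation of \cite{LZ}, with two points made explicit. The condition $\Lambda>0$ is needed: for $A=0$, $B=D=R=1$, $Q=-2$, the solution $P=-2$ has a stable closed loop, but $J^*=-\infty$. The comparison with stable controls is also needed: for $A=2$, $B=D=R=1$, $Q=0$, the stabilizing solution has cost $3$, whereas $u=0$ is admissible in the sense of \cite{LZ} and has cost $0$.
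\end{remark}

Let $\cR$ be the smallest $A$-invariant subspace containing the ranges of $B$ and $D$. We write $\Pi_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$, and $\Sigma_{xx}$ for the upper left $n\times n$ block of a matrix $\Sigma$. The component $y(t)=(I-\Pi_\cR)x(t)$ depends on neither the control nor the noise.

\begin{lemma}\label{struct}
Suppose that $J^*<+\infty$.
\begin{enumerate}
\item The pair $(A|_\cR,B)$ is stabilizable.
\item We have $y(t)=s(t)+d(t)$, where $s$ is a finite sum of sinusoids and $d$ decays geometrically. Put $\cS=\operatorname{span}\{s(t):t\ge0\}$. The space $\cX=\cR\oplus\cS$ is $A$-invariant, and there is a matrix $S\ge0$ with range $\cS$ such that $\sum_{t<T}s(t)s\T(t)=TS+O(1)$.
\item For any control, almost surely on $\{\cE(u)<\infty\}$ there is a matrix $\Sigma$ in
\[
\cC=\{\Sigma\ge0:\ \Sigma_{xx}=\theta\Sigma\theta\T+W,\ \ (I-\Pi_\cR)\Sigma_{xx}(I-\Pi_\cR)=S\}
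\]
with $\tr(H\Sigma)\le J(u)$ and $\tr\Sigma\le\cE(u)$.
\end{enumerate}
\end{lemma}

\begin{example}\label{ex1}
Let $A=1/2$, $B=1$, $Q=-1/2$ and $R=2$. With $\nu=u-x/2$, the system is $x(t+1)=x(t)+\nu(t)+Dw(t+1)$ and the stage cost is $\nu^2+(x+\nu)^2-x^2$. Hence $\tr(H\Sigma)=\langle\nu^2\rangle-D^2$ on $\cC$, where $\langle\nu^2\rangle$ is the second moment of $\nu$ under $\Sigma$. The feedbacks $\nu=-\delta x$, $\delta\downarrow0$, show that $J^*=-D^2$. If $D\ne0$, then $\langle\nu^2\rangle=0$ is impossible on $\cC$, so $\cE^*=\infty$. If $D=0$, then $u=-x/2$ is stable and optimal.
\end{example}

\begin{example}\label{ex2}
Consider
\[
x_1(t+1)=\tfrac12x_1(t)+u_1(t),\qquad x_2(t+1)=u_2(t)+w(t+1),\qquad x_3(t+1)=x_3(t),
\]
with stage cost $2u_1^2-x_1^2/2+u_2^2+(x_2-x_3)^2$. The system is not stabilizable, but $u_1=-x_1/2$, $u_2=x_3/2$ is stable and optimal, with $J^*=1+x_3^2(0)/2$. Holding $x_1$ at any constant value is also optimal. If the coefficient $1/2$ in the dynamics is replaced by any $a\in(1/2,1)$, a constant $x_1\neq0$ has negative cost, and $J^*=-\infty$. If $x_3$ is deleted, the system is controllable and still has an optimal stable control. Its ARE has no stabilizing solution, because by \eqref{are} the zero-cost equilibrium $x_1=1$, $u_1=1/2$, $x_2=u_2=0$ would be a trajectory of the closed loop.
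\end{example}

\subsection{The least squares estimation with growing regularization}

For $t\ge1$ we use the estimate
\begin{equation}\label{ls}
\hat\theta(t)=\Big(\sum_{k<t}x(k+1)z\T(k)\Big)U^{-1}(t),\qquad U(t)=t^{1/4}I+\sum_{k<t}z(k)z\T(k).
\end{equation}
The ridge term is negligible in the directions that are excited, and it sends the estimate to zero in the others. Our only martingale tool is the following estimate. It is Lemma~1 of \cite{LW}, applied after prefixing the unit vectors to the regressors, with zero noise.

\begin{lemma}[\cite{LW}]\label{lw}
Let $\{\xi(k),\mathscr G_k\}$ be a vector martingale difference sequence with $\sup_k\mathbb E[|\xi(k)|^2\mid\mathscr G_{k-1}]<\infty$ a.s., and let the vectors $\phi(k)$ be $\mathscr G_{k-1}$-measurable. With $\rho(t)=2+\sum_{k<t}|\phi(k)|^2$,
\[
\Big\|\Big(I+\sum_{k<t}\phi(k)\phi\T(k)\Big)^{-1/2}\sum_{k<t}\phi(k)\xi\T(k)\Big\|=O(\log\rho(t))\quad a.s.
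\]
In particular, $\sum_{k<t}\phi(k)\xi\T(k)=O(\rho^{1/2}(t)\log\rho(t))$ a.s.
\end{lemma}

\section{Main Results}\label{sec3}

Put
\[
\epsilon=\frac1{12(n+1)},\qquad \kappa(t)=e^{-\sqrt{\log t}},\qquad r(t)=\sum_{k\le t}|x(k)|^2 .
\]
The function $\kappa(t)$ decays faster than every power of $1/\log t$ and more slowly than every power of $1/t$. The adaptive control is
\begin{equation}\label{ctrl}
u^*(t)=K(t)x(t)+(t+1)^{-\epsilon}v(t).
\end{equation}
Here $v(t)$ is uniform on $\{-1,1\}^m$, $\mathscr F_t$-measurable, and independent of $\mathscr F_{t-1}\vee\sigma(w(t))$. An independent random sequence, adjoined to the filtration, has these properties.

The gain $K(t)$ is chosen in one of two modes, starting in the search mode. At each $t\ge3$ the mode is updated as soon as $x(t)$ is observed. The controller passes from the search mode to the certainty equivalence (CE) mode if $r(t)\le t^{1+\epsilon}$, and from the CE mode to the search mode if $r(t)>t^{1+2\epsilon}$.

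\emph{Search mode.} Let $K^{(1)},K^{(2)},\dots$ be a list in which every rational $m\times n$ matrix occurs infinitely often. A counter $i$ starts at $1$ and is never reset. A \emph{trial} begins whenever the mode is entered. If the current trial began at $\tau<t$ and
\begin{equation}\label{test}
\sum_{k=\tau}^t|x(k)|^2>i\,(|x(\tau)|^2+t),
\end{equation}
then $i$ is increased by one and a new trial begins at $t$. The gain is $K(t)=K^{(i)}$.

\emph{CE mode.} Time is divided into \emph{blocks}. A block begins when the mode is entered or the previous block ends. A block beginning at $\tau$ has the \emph{level} $\ell$ and the penalty $\lambda$ given by
\begin{equation}\label{level}
\ell=\max\Big\{1,\ \log\frac{\tau}{1+|x(\tau)|^2}\Big\},\qquad \lambda=\frac1\ell .
\end{equation}
Throughout the block,
\begin{equation}\label{gain}
K(t)=\cK\big((1-\kappa(\tau))\hat\theta(\tau),\lambda\big)
\end{equation}
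if this gain exists and has norm at most $1/\kappa(\tau)$, and $K(t)=0$ otherwise. If $\ell\ge2$, the block is \emph{interrupted} at the first $t\in(\tau,2\tau]$ with
\begin{equation}\label{thr}
1+|x(t)|^2>te^{-\ell/2}.
\end{equation}
A block that is not interrupted \emph{expires} at $2\tau$. A change of mode also ends the block.

The controller uses only $H$, the dimensions $n,m$, the observed states and its own randomization. We will see that the search mode is used only for a finite time.

\begin{theorem}[Consistency]\label{th1}
If $J^*<+\infty$, then under the control \eqref{ctrl},
\[
\hat\theta(t)=\theta^\circ+O(t^{-1/8}\log t)\quad a.s.,\qquad\text{where }\theta^\circ=[A\Pi_\cX,B].
\]
\end{theorem}

\begin{theorem}[Optimality]\label{th2}
Under Assumption~\ref{ass}, the control \eqref{ctrl} satisfies $|x(t)|^2=o(t)$ and
\[
\lim_{T\to\infty}\frac1T\sum_{t<T}z\T(t)Hz(t)=J^*=\inf_{\Sigma\in\cC}\tr(H\Sigma)\quad a.s.
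\]
\end{theorem}

\begin{theorem}[Global stability and least power]\label{th3}
Under Assumption~\ref{ass}, the control \eqref{ctrl} satisfies
\[
\lim_{T\to\infty}\frac1T\sum_{t<T}|z(t)|^2=\cE^*\in[0,\infty]\quad a.s.
\]
\end{theorem}

Since $\cE^*<\infty$ implies Assumption~\ref{ass}, we obtain the answer to the question in the introduction.

\begin{corollary}\label{cor}
Let $A,B,D,x(0)$ and the symmetric matrix $H$ be arbitrary, and let the noise satisfy \eqref{noise}. If some control, designed with knowledge of the parameters, is stable and optimal with positive probability, then the adaptive control \eqref{ctrl} is almost surely stable and optimal. Its power is the least among all stable optimal controls.
\end{corollary}

\begin{remark}
By Remark~\ref{rem1}, the corollary contains the stability and optimality conclusions of \cite{LZ}, obtained here with a different controller. Example~\ref{ex2} shows that a stabilizing solution of the ARE is not necessary for an adaptive optimal control to exist. Affine dynamics and linear terms in the cost are covered by appending the constant $1$ to the state. Tracking of a reference with unknown frequencies is covered by appending the observed state of its generator.
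\end{remark}

In \eqref{sys}--\eqref{noise} the noise $Dw(t)$ lies in the range of its limiting covariance $W$. This cannot be dropped, even if $A$ and $B$ are known.

\begin{proposition}\label{prop}
In Example~\ref{ex1}, replace $Dw(t)$ by $\sigma(t)\xi(t)$, where the $\xi(t)$ are independent symmetric signs and $\sigma(t)>0$ is a deterministic sequence unknown to the controller. Suppose that a causal, possibly randomized, controller achieves $J(u)=J^*$ a.s.\ whenever $\sigma(t)$ is eventually constant. Then there is a sequence $\sigma(t)\to0$ for which it has $\cE(u)=\infty$ a.s., although the feedback $u=-x/2$ is stable and optimal.
\end{proposition}

\section{Proofs}\label{sec4}

We argue on an event of probability one. The letters $c,C$ denote positive finite constants that may depend on the sample path but not on time. By \eqref{noise},
\begin{equation}\label{h}
\sum_{k\le t}|w(k)|^2=O(t),\qquad h(t):=1+\max_{k\le2t}|w(k)|^2=o(t).
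\end{equation}

\subsection{The problem with known parameters}

\begin{proof}[Proof of Lemma~\ref{struct}]
Put $\Sigma(T)=T^{-1}\sum_{t<T}z(t)z\T(t)$. On $\{\cE(u)<\infty\}$, Lemma~\ref{lw} and \eqref{noise} give
\begin{equation}\label{mom}
\Sigma_{xx}(T)+x(T)x\T(T)/T=\theta\Sigma(T)\theta\T+W+o(1).
\end{equation}
On this event there is a subsequence along which $x(T)$ is bounded and $\Sigma(T)$ converges. The limit $\Sigma$ satisfies $\Sigma_{xx}=\theta\Sigma\theta\T+W$, $\tr(H\Sigma)\le J(u)$ and $\tr\Sigma\le\cE(u)$. Since $J^*<+\infty$, at least one such $\Sigma$ exists.

Let $\cR_0$ be the reachable subspace of $(A,B)$, and put $\Pi'=I-\Pi_{\cR_0}$ and $A'=\Pi'A\Pi'=\Pi'A$. The matrix $\Sigma'=\Pi'\Sigma_{xx}\Pi'\ge0$ satisfies $\Sigma'=A'\Sigma'A'^{\mathsf T}+\Pi'W\Pi'$. Iteration gives $\sum_j\|A'^j\Pi'D\|^2<\infty$. The columns of the matrices $A'^j\Pi'D$ span $\Pi'\cR$. Thus $A$ is stable on $\cR/\cR_0$, which proves 1).

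Next, $y(t+1)=(I-\Pi_\cR)Ay(t)$, so $y(t)$ is a sum of terms $t^j\zeta^ta_{\zeta,j}$ and of a finitely supported sequence. Its mean square is bounded. Hence every nonzero term has either $|\zeta|<1$, or $|\zeta|=1$ and $j=0$. The terms of the second kind form $s(t)$, and $s(t+1)=(I-\Pi_\cR)As(t)$. This gives 2), with $S=\sum_{|\zeta|=1}a_{\zeta,0}a_{\zeta,0}^*$. Finally, the averages of $y(t)y\T(t)$ tend to $S$, so the limit $\Sigma$ above lies in $\cC$.
\end{proof}

Write $x=(x_1,y)$ according to $\R^n=\cR\oplus\cR^\perp$. Then
\[
\theta^\circ z=(A_1x_1+A_2y+B_1u,\ A_3y),
\]
where $(A_1,B_1)$ is stabilizable and $s(t+1)=A_3s(t)$. The matrix $A_3$ vanishes on $\cX^\perp$. On $\cS$ it is diagonalizable with eigenvalues of modulus one. In particular, its powers are bounded.

\begin{lemma}\label{ric}
Under Assumption~\ref{ass}, there is a smooth semialgebraic map $(\gamma,\lambda)\mapsto\bar K(\gamma,\lambda)$, defined on an open set containing $\{1\}\times(0,\infty)$, with the following properties.
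\begin{enumerate}
\item If $\gamma<1$, then $\bar K(\gamma,\lambda)=\cK(\gamma\theta^\circ,\lambda)$.
\item For $K_\lambda=\bar K(1,\lambda)$, the matrix $F_\lambda=(A+BK_\lambda)|_\cR$ is stable. There are symmetric matrices $P,\Gamma$ and $\Lambda>0$, depending on $\lambda$, such that for all $z$,
\begin{equation}\label{sq}
z\T(H+\lambda I)z+(\theta^\circ z)\T P(\theta^\circ z)-x\T Px=(u-K_\lambda x)\T\Lambda(u-K_\lambda x)+y\T\Gamma y.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We first claim that $z^*Hz\ge0$ for every $z=(x,u)$ in the complexification of $\cR\times\R^m$ such that $\zeta x=\theta z$ with $|\zeta|=1$. Let $K^\circ$ be a gain that stabilizes $A$ on $\cR$. These vectors $z$ depend continuously on $\zeta$ and $g=u-K^\circ x$. So if the claim fails, it fails for a nonreal $\zeta$. Apply the stable control $u(t)=K^\circ x(t)+a\operatorname{Re}(\zeta^tg)$. Up to a decaying term, its trajectory is the one for $a=0$ plus $a\operatorname{Re}(\zeta^tz)$. Its cost is therefore at most $\frac12a^2z^*Hz+C(1+|a|)$. This tends to $-\infty$ as $a\to\infty$, contrary to Assumption~\ref{ass}.

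Now consider square-summable noise-free trajectories in $\cR\times\R^m$, and let $\lambda>0$. By the claim and Parseval's identity, the form $\sum_tz\T(t)(H+\lambda I)z(t)$ is at least $\lambda\sum_t|z(t)|^2$ on those that start at $0$. The trajectories from any $x_1\in\cR$ form a nonempty closed affine space. The form thus has a unique minimizer there, which is linear in $x_1$; let $x_1\T P_1x_1$ be the minimum. Bellman's equation gives \eqref{are} on $\cR\times\R^m$ with $\Lambda\ge\lambda I$ and a gain $K_1$. This gain is stabilizing, because it generates the minimizers.

For $(\gamma,\lambda)$ in an open semialgebraic neighborhood of $\{1\}\times(0,\infty)$, the model $\gamma[A_1,B_1]$ therefore has a stabilizing solution $(P_1,K_1)$, and $\gamma^2F$ is stable for $F=A_1+B_1K_1$. We seek a solution of \eqref{are} for $\gamma\theta^\circ$ of the form
\[
P=\begin{pmatrix}P_1&P_2\\P_2\T&P_3\end{pmatrix},\qquad K=[K_1,K_2].
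\]
With $z_1=(x_1,0,u)$ and $z_2=(0,y,0)$, the terms bilinear in $z_1$ and $z_2$ require
\[
z_1\T Hz_2+\gamma^2(A_1x_1+B_1u)\T(P_1A_2+P_2A_3)y-x_1\T P_2y=-(u-K_1x_1)\T\Lambda K_2y .
\]
For $u=K_1x_1$ this prescribes $P_2-\gamma^2F\T P_2A_3$, which determines $P_2$ uniquely. For $x_1=0$ it then determines $K_2$. By linearity it holds for all $(x_1,u)$. We set $\bar K=[K_1,K_2]$, which is smooth and semialgebraic.

The terms quadratic in $y$ prescribe $P_3-\gamma^2A_3\T P_3A_3$. If $\gamma<1$, this equation is solvable and the closed loop is stable, which proves 1). If $\gamma=1$, take $P_3=0$ and call the residual $y\T\Gamma y$.
\end{proof}

We next describe the steady state under $K_\lambda$. Put $L_\lambda=[I,K_\lambda\T]\T$. The matrices $F_\lambda$ and $A_3|_\cS$ have disjoint spectra, so there is a unique linear map $X_\lambda:\cS\to\cR$ with $X_\lambda A_3=F_\lambda X_\lambda+A_2+B_1K_2$ on $\cS$. Then
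\[
\bar x(t)=(X_\lambda s(t),s(t)),\qquad \bar z(t)=L_\lambda\bar x(t)
\]
is a bounded noise-free trajectory of \eqref{sys}. Let $\Sigma^s_\lambda$ be the limit of the averages of $\bar z(t)\bar z\T(t)$. For $Z\in\{H,I\}$, define
\[
Y^Z_\lambda=\sum_{j\ge0}(L_\lambda F_\lambda^j)\T Z L_\lambda F_\lambda^j,\qquad M^Z_\lambda=D\T Y^Z_\lambda D,\qquad
\Sigma_\lambda=\Sigma^s_\lambda+\sum_{j\ge0}L_\lambda F_\lambda^jD(L_\lambda F_\lambda^jD)\T .
\]
Here $Y^Z_\lambda$ is a form on $\cR$. We have $\Sigma_\lambda\in\cC$ and $\tr(Z\Sigma_\lambda)=\tr(Z\Sigma_\lambda^s)+\tr M^Z_\lambda$.

\begin{lemma}\label{path}
Let Assumption~\ref{ass} hold. As $\lambda$ decreases to $0$, the quantities $M^H_\lambda$ and $\tr(H\Sigma^s_\lambda)$ are nonincreasing, and $M^I_\lambda$ and $\tr\Sigma^s_\lambda$ are nondecreasing. Moreover,
\[
\lim_{\lambda\downarrow0}\tr(H\Sigma_\lambda)=J^*=\inf_{\Sigma\in\cC}\tr(H\Sigma),\qquad
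\bar\cE:=\lim_{\lambda\downarrow0}\tr\Sigma_\lambda\le\cE^*.
\]
\end{lemma}

\begin{proof}
For $\Sigma\in\cC$, the range of $\Sigma_{xx}$ lies in $\cX$, so $\theta\Sigma\theta\T=\theta^\circ\Sigma\theta^{\circ\mathsf T}$. Hence \eqref{sq} gives
\[
\tr((H+\lambda I)\Sigma)=\tr(PW)+\tr(\Gamma S)+\tr\big(\Lambda[-K_\lambda,I]\Sigma[-K_\lambda,I]\T\big).
\]
Every $\Sigma\in\cC$ with $[-K_\lambda,I]\Sigma=0$ thus minimizes the left side over $\cC$. In particular $\Sigma_\lambda$ does. Likewise, $\Sigma^s_\lambda$ is a minimizer over the set obtained from $\cC$ by replacing $W$ with $0$.

For any $\omega\in\R^p$, the trajectory generated by $K_\lambda$ from $D\omega$ is optimal for the penalty $\lambda$. Therefore
\[
M^H_\lambda+\lambda M^I_\lambda\le M^H_{\lambda'}+\lambda M^I_{\lambda'}\qquad(\lambda,\lambda'>0).
\]
Adding the same inequality with $\lambda,\lambda'$ exchanged gives $M^I_\lambda\ge M^I_{\lambda'}$ for $\lambda<\lambda'$, and then $M^H_\lambda\le M^H_{\lambda'}$. The same argument applies to $\Sigma^s_\lambda$.

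Lemma~\ref{struct} gives $J^*\ge\inf_\cC\tr(H\Sigma)$. The feedback $u=K_\lambda x$ is stable and has $|x(T)|^2=o(T)$ by \eqref{h}. By \eqref{mom}, every limit point of $\Sigma(T)$ under this feedback lies in $\cC$, and it is annihilated by $[-K_\lambda,I]$. Hence, for every $\Sigma\in\cC$,
\[
J^*\le\tr((H+\lambda I)\Sigma_\lambda)\le\tr(H\Sigma)+\lambda\tr\Sigma .
\]
Letting $\lambda\downarrow0$ proves the assertions about $J^*$. Finally, suppose that $J(u)=J^*$ and $\cE(u)\le c$ with positive probability. Taking the matrix $\Sigma$ of Lemma~\ref{struct}, we get $J^*+\lambda\tr\Sigma_\lambda\le\tr((H+\lambda I)\Sigma_\lambda)\le J^*+\lambda c$. Thus $\bar\cE\le c$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

\begin{lemma}\label{search}
If $J^*<+\infty$, then every period in the search mode is finite, and $\sum_{k\le t}|z(k)|^2=O(t^{1+3\epsilon})$.
\end{lemma}

\begin{proof}
Choose a rational gain that stabilizes $A$ on $\cR$. Since $y$ and $v$ are bounded, \eqref{h} shows that, whenever this gain is used from $\tau$ to $t$, we have $\sum_{k=\tau}^t|x(k)|^2\le C(|x(\tau)|^2+t)$. The gain occurs in the list at some index $i\ge C$, and at that index \eqref{test} never holds. So the counter is bounded.

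After its last increase, a trial that began at $\tau$ satisfies $r(t)\le C(r(\tau)+t)$. It cannot last forever, since eventually $r(t)\le t^{1+\epsilon}$. In the CE mode we have $r(t)\le t^{1+2\epsilon}$, and in both modes $\|K(t)\|\le t^{o(1)}$. A trial entered from the CE mode thus has $r(\tau)\le\tau^{1+2\epsilon+o(1)}$. These bounds give the result.
\end{proof}

Suppose that $\phi,\xi$ are as in Lemma~\ref{lw} and that $\rho(t)$ grows at most polynomially. Bounding the cross term by that lemma, we obtain, simultaneously for all vectors $\alpha,\beta$,
\begin{equation}\label{split}
\sum_{k<t}(\alpha\T\phi(k)+\beta\T\xi(k))^2\ge\frac12\sum_{k<t}(\alpha\T\phi(k))^2+\sum_{k<t}(\beta\T\xi(k))^2-\frac12|\alpha|^2-C|\beta|^2\log^2t .
\end{equation}
For $a\in\R^n$ and $b\in\R^m$, define the norm $N_t$ by
\[
N_t^2(a,b)=|a|^2+|b|^2+\sum_{k<t}(a\T x(k)+b\T u^*(k))^2 .
\]
The estimates below hold for all large $t$, uniformly in $a,b$.

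Apply \eqref{split} with $\phi(k)=(x(k),K(k)x(k))$, $\xi(k)=(k+1)^{-\epsilon}v(k)$, $\mathscr G_k=\mathscr F_k\vee\sigma(w(k+1))$, $\alpha=(a,b)$ and $\beta=b$. The law of large numbers for $v$ gives the first of the inequalities
\begin{equation}\label{ex-a}
|b|\le Ct^{\epsilon-1/2}N_t(a,b),\qquad N_t(a,0)\le Ct^{3\epsilon}N_t(a,b).
\end{equation}
The second follows from it, since $N_t(0,b)\le Ct^{1/2+2\epsilon}|b|$ by Lemma~\ref{search}. Next apply \eqref{split} to $a\T x(k+1)=(\theta\T a)\T z(k)+(D\T a)\T w(k+1)$. By \eqref{noise},
\begin{equation}\label{ex-b}
N_{t-1}(A\T a,B\T a)+t^{1/2}|D\T a|\le CN_t(a,0).
\end{equation}

Put $a_j=(A\T)^ja$ and $N=N_t(a,b)$. Alternating \eqref{ex-a} and \eqref{ex-b} gives $N_{t-j}(a_j,0)\le Ct^{3(j+1)\epsilon}N$, and then
\[
|B\T a_j|+|D\T a_j|\le Ct^{(3n+1)\epsilon-1/2}N,\qquad 0\le j<n.
\]
The columns of $A^j[B,D]$, $j<n$, span $\cR$. Hence $|\Pi_\cR a|\le Ct^{(3n+1)\epsilon-1/2}N$. Since $a\T y(k)=a\T x(k)-(\Pi_\cR a)\T x(k)$, Lemmas~\ref{struct} and \ref{search} yield
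\[
ct^{1/2}|\Pi_\cS a|-C|a|\le\Big(\sum_{k<t}(a\T y(k))^2\Big)^{1/2}\le Ct^{(3n+3)\epsilon}N=Ct^{1/4}N .
\]
Altogether, $|\Pi_\cX a|+|b|\le Ct^{-1/4}N_t(a,b)$. For $\tilde\Pi=\operatorname{diag}(\Pi_\cX,I)$, this implies $\|\tilde\Pi U^{-1/2}(t)\|=O(t^{-1/4})$.

Finally, $x(k+1)=\theta^\circ z(k)+e(k)+Dw(k+1)$, where $e(k)=A(I-\Pi_\cX)d(k)$ is square-summable. Since $\theta^\circ=\theta^\circ\tilde\Pi$,
\[
\hat\theta(t)-\theta^\circ=\Big(-t^{1/4}\theta^\circ\tilde\Pi+\sum_{k<t}e(k)z\T(k)+D\sum_{k<t}w(k+1)z\T(k)\Big)U^{-1}(t).
\]
Multiplied by $U^{-1/2}(t)$, the three terms in parentheses are $O(1)$, $O(1)$ and $O(\log t)$, the last by Lemma~\ref{lw}. As $\|U^{-1/2}(t)\|\le t^{-1/8}$, the theorem follows.\qed

\subsection{The closed loop in the CE mode}

From now on Assumption~\ref{ass} is in force. A statement about \emph{late} blocks holds for all blocks that begin after some finite random time. In a block beginning at $\tau$, we write $\kappa=\kappa(\tau)$, denote its end by $\tau'$, and note that $1\le\ell\le\log\tau$.

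We use the fact that a positive semialgebraic function of $\mu>0$ lies between $\mu^N$ and $\mu^{-N}$ near $0$, for some integer $N$ \cite[Section~2.6]{BCR}. It has the following consequence.

\medskip
\noindent($*$) Let $f$ be a smooth semialgebraic map on an open set $\Omega$, and let $\Omega_\mu$, for small $\mu>0$, be a semialgebraic family of nonempty compact subsets of $\Omega$. Then, for some $N$ and all small $\mu$, the closed $\mu^N$-neighborhood of $\Omega_\mu$ lies in $\Omega$, and $f$ and its derivative are bounded there by $\mu^{-N}$.
\medskip

Indeed, consider the radii $\varrho\le1$ for which the closed $\varrho$-neighborhood lies in $\Omega$ and the bounds hold with $1/\varrho$. Their supremum is positive by compactness, and it is a semialgebraic function of $\mu$.

\begin{lemma}\label{acc}
In every late block the gain \eqref{gain} is applied, and $\|K(t)-K_\lambda\|\le\kappa^{1/2}$.
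\end{lemma}

\begin{proof}
Apply ($*$) to $\bar K$ and the sets $\{1\}\times[\mu,1]$. We obtain $N_1$ such that, for small $\mu$,
\[
\|\cK((1-\delta)\theta^\circ,\lambda)-K_\lambda\|\le\delta\mu^{-N_1},\qquad\|K_\lambda\|\le\mu^{-N_1}
\qquad(\mu\le\lambda\le1,\ 0<\delta\le\mu^{N_1}).
\]
In particular, for small $\delta$ the compact set $\{((1-\delta)\theta^\circ,\lambda):\delta^{1/N_1}\le\lambda\le1\}$ lies in the domain of $\cK$. Apply ($*$) to $\cK$ and this family, and call the exponent $N_2$.

Take $\mu=1/\log\tau$ and $\delta=\kappa$. For large $\tau$ we have $\kappa\le\mu^{N_1}$, and $\|\hat\theta(\tau)-\theta^\circ\|=o(\kappa^{N_2+1})$ by Theorem~\ref{th1}. So the gain \eqref{gain} exists and differs from $K_\lambda$ by at most $\kappa+\kappa(\log\tau)^{N_1}\le\kappa^{1/2}$. Its norm is at most $(\log\tau)^{N_1}+1\le1/\kappa$.
\end{proof}

We write $\pi(\ell)$ for a bound of the form $C\ell^N$, where $C$ and $N$ do not depend on the block and may be enlarged from line to line. Let $G_\lambda\ge I$ solve $G_\lambda-F_\lambda\T G_\lambda F_\lambda=I$ on $\cR$. The matrices $K_\lambda$, $X_\lambda$ and $G_\lambda$ are continuous and semialgebraic in $\lambda\in(0,1]$, so their norms are at most $\pi(\ell)$. In the norm $|\cdot|_G$ defined by $G_\lambda$, the map $F_\lambda$ contracts by the factor $1-1/(2\|G_\lambda\|)$. In particular, $\sum_j\|F_\lambda^j\|\le\pi(\ell)$.

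Within a late block, put $\eta(t)=x(t)-\bar x(t)-d(t)\in\cR$, where $\bar x$ is the steady state for the penalty of that block. For $\tau\le t<\tau'$,
\begin{equation}\label{eta}
\begin{gathered}
\eta(t+1)=F_\lambda\eta(t)+Dw(t+1)+f(t),\qquad z(t)=\bar z(t)+L_\lambda\eta(t)+f'(t),\\
|f(t)|+|f'(t)|\le\kappa^{1/3}(1+|\eta(t)|).
\end{gathered}
\end{equation}
Indeed, $f$ and $f'$ consist of the gain error in Lemma~\ref{acc}, the excitation, and terms bounded by $\pi(\ell)(|d(t)|+|d(t+1)|)$. Since $\kappa^{1/3}\pi(\ell)\to0$ for every bound $\pi$, it follows that
\[
|\eta(t+1)|_G\le\Big(1-\frac1{4\|G_\lambda\|}\Big)|\eta(t)|_G+\pi(\ell)(1+|w(t+1)|).
\]
Iteration, Young's convolution inequality and \eqref{h} give
\begin{align}
1+|x(t)|^2&\le\pi(\ell)\big(e^{-(t-\tau)/\pi(\ell)}|x(\tau)|^2+h(\tau)\big),\qquad\tau\le t\le\tau',\label{peak}\\
\sum_{t=\tau}^{\tau'}\big(|x(t)|^2+|\eta(t)|^2\big)&\le\pi(\ell)\big(|x(\tau)|^2+\tau\big).\label{energy}
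\end{align}
If $\ell\ge2$, then \eqref{level} and \eqref{thr} also give
\begin{equation}\label{inside}
1+|x(t)|^2\le te^{-\ell/2},\qquad|z(t)|^2\le\pi(\ell)\tau e^{-\ell/2},\qquad\tau\le t<\tau'.
\end{equation}

\begin{lemma}\label{lev}
The controller eventually remains in the CE mode, and the levels of the blocks tend to infinity. For every $c>0$, the sum of $\tau e^{-c\ell}$ over the blocks that begin before $T$ is $o(T)$.
\end{lemma}

\begin{proof}
By \eqref{level} and \eqref{thr}, the block following an interrupted block of level $\ell$ has level at most $\ell/2$. Within one period in the CE mode, consider the blocks that begin in $[T,2T)$. None of them except the last can expire. So their levels are at least halved each time, and their number is $O(\log\log T)$.

We now bound the state at the end of a late block. If it expires, the first term in \eqref{peak} is negligible, because $x(\tau)$ grows at most polynomially. Thus
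\begin{equation}\label{end1}
\frac{1+|x(\tau')|^2}{\tau'}\le\pi(\ell)\frac{h(\tau)}{\tau},\qquad\text{and also}\qquad
\frac{1+|x(\tau')|^2}{\tau'}\le e^{-\ell/2}\quad\text{if }\ell\ge2 .
\end{equation}
If it is interrupted, one step of \eqref{sys} and \eqref{inside} give
\begin{equation}\label{end2}
\frac{1+|x(\tau')|^2}{\tau'}\le\pi(\ell)e^{-\ell/2}+C\frac{h(\tau)}{\tau},
\end{equation}
where $C$ does not depend on $\ell$.

Suppose that the CE mode is entered at a late time $t_0$, so that $r(t_0)\le t_0^{1+\epsilon}$. By \eqref{end1} and \eqref{end2}, each subsequent block of this period begins with $|x(\tau)|^2\le\tau\,\pi(\log\tau)$. Summing \eqref{energy} over the blocks gives
\[
r(t)\le(t_0^{1+\epsilon}+t)\,\pi(\log t)<t^{1+2\epsilon}
\]
up to and including the time at which the period would end. So the period never ends. Together with Lemma~\ref{search}, this proves the first assertion.

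Since $h(\tau)/\tau\to0$, the two bounds in \eqref{end1} show that the levels of the successors of expiring blocks tend to infinity. For an interrupted block we have $1+|x(\tau)|^2=\tau e^{-\ell}$, so \eqref{peak} and \eqref{thr} give
\[
e^{-\ell/2}\le\pi(\ell)\big(e^{-\ell}+h(\tau)/\tau\big).
\]
Fix this bound $\pi$, and choose $\ell_0\ge2$ with $\pi(\ell)e^{-\ell/2}\le1/2$ for all $\ell\ge\ell_0$. An interrupted block of level $\ell\ge\ell_0$ then has $e^{-\ell/2}\le2\pi(\ell)h(\tau)/\tau$. The levels of such blocks therefore tend to infinity with $\tau$. By \eqref{end2}, so do the levels of their successors.

Infinitely many blocks expire, because interruptions halve the level and levels below $2$ are never interrupted. After a sufficiently late expiry, induction shows that all levels are at least $\ell_0$. The preceding paragraph then shows that they tend to infinity.

Finally, by the halving property, the sum of $e^{-c\ell}$ over the blocks beginning in $[T,2T)$ is at most a constant times its largest term, which tends to zero. Summing over dyadic intervals proves the last assertion.
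\end{proof}

\subsection{Proof of Theorems \ref{th2} and \ref{th3}}

Lemma~\ref{lev} and \eqref{inside} give $|x(t)|^2=o(t)$. Fix $Z\in\{H,I\}$. In a late block, write $\bar z(t)=V_\lambda s(t)$ and define, for $\eta\in\cR$ and $s\in\cS$,
\[
\Psi(\eta,s)=\eta\T Y^Z_\lambda\eta+2s\T Y'_\lambda\eta,\qquad
Y'_\lambda=\sum_{j\ge0}(V_\lambda A_3^j)\T ZL_\lambda F_\lambda^j .
\]
Both matrices in $\Psi$ have norm at most $\pi(\ell)$, and
\[
(V_\lambda s+L_\lambda\eta)\T Z(V_\lambda s+L_\lambda\eta)=(V_\lambda s)\T ZV_\lambda s+\Psi(\eta,s)-\Psi(F_\lambda\eta,A_3s).
\]
Put $\Psi(t)=\Psi(\eta(t),s(t))$. By \eqref{eta}, for $\tau\le t<\tau'$,
\begin{equation}\label{tele}
\begin{aligned}
z\T(t)Zz(t)={}&\bar z\T(t)Z\bar z(t)+w\T(t+1)M^Z_\lambda w(t+1)\\
&+\Psi(t)-\Psi(t+1)+\phi\T(t)w(t+1)+q(t),
\end{aligned}
\end{equation}
where
\[
\phi(t)=2D\T\big(Y^Z_\lambda F_\lambda\eta(t)+Y_\lambda'^{\mathsf T}s(t+1)\big),\qquad
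|q(t)|\le\pi(\ell)\kappa^{1/3}\big(1+|\eta(t)|^2+|w(t+1)|^2\big).
\]
We define $\phi(t)$ by this formula at every time in the CE mode, and as zero otherwise. It is $\mathscr F_t$-measurable.

Fix a horizon $T$, and cut the last block at $T$. In each late block, sum \eqref{tele} over $\tau\le t\le\tau'-2$, and treat the last time $\tau'-1$ separately. The contributions are as follows.

\begin{enumerate}
\item By \eqref{inside}, the boundary terms $\Psi(\tau)$ and $\Psi(\tau'-1)$ and the last stage cost are at most $\pi(\ell)\tau e^{-\ell/2}$ in absolute value. By Lemma~\ref{lev}, their total over the blocks is $o(T)$.

\item By Lemma~\ref{struct}, the terms $\bar z\T(t)Z\bar z(t)$ sum to $(\tau'-\tau)\tr(Z\Sigma^s_\lambda)$, up to an error $\pi(\ell)$. There are $O(\log T\log\log T)$ blocks, so these errors total $o(T)$.

\item By \eqref{energy} and \eqref{h}, the terms $|q(t)|$ sum to at most $\pi(\ell)\kappa^{1/3}\tau$ in each block. Their total is $o(T)$, since $\kappa$ decays faster than every power of $1/\log\tau$.

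\item By \eqref{energy}, $\sum_{t<T}|\phi(t)|^2\le T\pi(\log T)$. Lemma~\ref{lw} gives $\sum_{t<T}\phi\T(t)w(t+1)=o(T)$. Our sum omits the term $t=\tau'-1$ of each block. By \eqref{inside} and $h(\tau)\le\tau$, that term is at most $\pi(\ell)\tau e^{-\ell/4}$ in absolute value, so the omitted terms also total $o(T)$.
\end{enumerate}

Let $\lambda(t)$ be the penalty in use at time $t$. We have shown that
\begin{equation}\label{avg}
\frac1T\sum_{t<T}z\T(t)Zz(t)=\frac1T\sum_{t<T}\tr(Z\Sigma^s_{\lambda(t)})
+\frac1T\sideset{}{'}\sum_{t<T}w\T(t)M^Z_{\lambda(t)}w(t)+o(1).
\end{equation}
The sums on the right run over late blocks, and the prime means that the first time of each block is omitted. At such a time $\tau$ we have $|Dw(\tau)|^2\le C(|x(\tau)|^2+|z(\tau-1)|^2)$. By \eqref{inside} and Lemma~\ref{lev}, these quantities total $o(T)$. Hence, for every fixed symmetric $M$ whose kernel contains that of $D$,
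\begin{equation}\label{fixed}
\frac1T\sideset{}{'}\sum_{t<T}w\T(t)Mw(t)\longrightarrow\tr M .
\end{equation}
This applies to each $M^Z_\lambda$ and to any limit of these matrices. Recall also that $\lambda(t)\to0$.

Take $Z=H$. By Lemma~\ref{path}, $M^H_\lambda$ and $\tr(H\Sigma^s_\lambda)$ are nonincreasing as $\lambda\downarrow0$, and $\tr M^H_\lambda+\tr(H\Sigma^s_\lambda)\to J^*>-\infty$. So both have finite limits. Call the first one $M_0^H$. For fixed $\lambda'>0$ and all large $t$,
\[
M_0^H\le M^H_{\lambda(t)}\le M^H_{\lambda'}.
\]
By \eqref{avg} and \eqref{fixed}, all limit points of the average cost lie between $J^*$ and $\tr(H\Sigma_{\lambda'})$. Letting $\lambda'\downarrow0$ proves Theorem~\ref{th2}.

Take $Z=I$. The monotonicity is now reversed, so the lower limit of the average power is at least $\tr\Sigma_{\lambda'}$ for every $\lambda'>0$. It is thus at least $\bar\cE$. If $\bar\cE=\infty$, the power tends to infinity, and $\cE^*=\infty$ by Lemma~\ref{path}. If $\bar\cE<\infty$, then $M^I_\lambda$ and $\tr\Sigma^s_\lambda$ increase to finite limits, and \eqref{avg} and \eqref{fixed} show that the power tends to $\bar\cE$. In this case $u^*$ itself is stable and optimal, so $\cE^*\le\bar\cE$. Lemma~\ref{path} gives the reverse inequality. This proves Theorem~\ref{th3}.\qed

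\subsection{Proof of Proposition \ref{prop}}

If $\sigma(t)$ is eventually equal to $1/j$, then \eqref{noise} holds with $D=1/j$. By Example~\ref{ex1}, the controller then has $\cE(u)=\infty$ a.s.

We construct times $0=T_0<T_1<\cdots$ and put $\sigma(t)=1/j$ on $(T_{j-1},T_j]$. Given $\sigma$ up to $T_{j-1}$, continue it for the moment with the constant $1/j$. Choose $T_j$ so large that, with probability at least $1-2^{-j}$,
\[
\max_{T_{j-1}<T\le T_j}\frac1T\sum_{t<T}|z(t)|^2>j .
\]
By causality, this probability does not depend on the values of $\sigma$ after $T_j$. For the resulting sequence $\sigma(t)\to0$, the Borel--Cantelli lemma gives $\cE(u)=\infty$ a.s.

For this noise, \eqref{mom} holds with $W=0$. The identity in Example~\ref{ex1} then shows that every stable control has $J\ge0$. The feedback $u=-x/2$ gives $x(t)=\sigma(t)\xi(t)\to0$, so its power and its cost are both zero.\qed

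\section{Conclusions}\label{sec5}

For fully observed discrete-time linear systems with noise satisfying \eqref{noise}, ignorance of the system matrices does not affect the best ergodic quadratic cost of stable controls when that cost is finite. Nor does it affect whether a stable control attains that cost, or the least power needed to attain it. One controller achieves this for every symmetric weighting matrix, without stabilizability and without a stabilizing solution of the ARE.

The results are asymptotic. The penalty decreases at most logarithmically, and we give no bound on the duration or cost of the initial search. The case $J^*=-\infty$, in which no optimal stable control exists, is not treated. Extensions to continuous time and to noisy observations are not addressed here.

\begin{thebibliography}{99}
\bibitem{CG} H.-F. Chen and L. Guo, ``Optimal adaptive control and consistent parameter estimates for ARMAX model with quadratic cost,'' \emph{SIAM J. Control Optim.}, vol.~25, pp.~845--867, 1987.
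\bibitem{Guo} L. Guo, ``Self-convergence of weighted least-squares with applications to stochastic adaptive control,'' \emph{IEEE Trans. Automat. Control}, vol.~41, pp.~79--89, 1996.
\bibitem{DGP} T. E. Duncan, L. Guo and B. Pasik-Duncan, ``Adaptive continuous-time linear quadratic Gaussian control,'' \emph{IEEE Trans. Automat. Control}, vol.~44, pp.~1653--1662, 1999.
\bibitem{CK} M. C. Campi and P. R. Kumar, ``Adaptive linear quadratic Gaussian control: the cost-biased approach revisited,'' \emph{SIAM J. Control Optim.}, vol.~36, pp.~1890--1907, 1998.
\bibitem{LZTL} N. Liu, C. Zhao, S. Tan and J. L\"u, ``Optimal adaptive control of linear stochastic systems with quadratic cost function,'' arXiv:2409.09250, 2024.
\bibitem{LZ} N. Liu and C. Zhao, ``Adaptive linear quadratic optimal control for discrete-time stochastic systems,'' arXiv:2611.15823, 2026.
\bibitem{FTM} M. K. S. Faradonbeh, A. Tewari and G. Michailidis, ``Optimism-based adaptive regulation of linear-quadratic systems,'' arXiv:1711.07230, 2017.
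\bibitem{LM} Y. Lu and Y. Mo, ``Almost surely $\sqrt T$ regret for adaptive LQR,'' arXiv:2301.05537, 2023.
\bibitem{VZL} L. Vignola, M. Zeilinger and B. D. Lee, ``Polylogarithmic regret via certainty equivalence in degenerate LQR,'' arXiv:2611.21927, 2026.
\bibitem{ZL} Z. Liu, ``Minimax regret rates for adaptive LQG control on fixed parameter sets,'' arXiv:2611.01739, 2026.
\bibitem{LiW} B. Li and G. Weiss, ``Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise,'' arXiv:2611.12768, 2026.
\bibitem{LW} T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol.~10, pp.~154--166, 1982.
\bibitem{Mar} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems Control Lett.}, vol.~6, pp.~87--91, 1985.
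\bibitem{Wil} J. C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Automat. Control}, vol.~16, pp.~621--634, 1971.
\bibitem{Coh} A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour and K. Talwar, ``Online linear quadratic control,'' arXiv:1806.07104, 2018.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}. Berlin: Springer, 1998.
\end{thebibliography}

\end{document}
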